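\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\kb}{\boldsymbol{k}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\da}{\partial_{\alphab}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof of the Fisher information singularity criterion for sine-skewed models on the $d$-dimensional torus}
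\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sine-skewing turns a symmetric density on the $d$-dimensional torus into an asymmetric one, but the resulting model may have a singular Fisher information matrix at symmetry.
Schutte, Loizidou and Laheurte characterized the base densities for which this happens by solving a transport equation.
We give a proof by one integration by parts, carried out after tilting the base density so that its first cosine moments vanish.
The argument yields the whole null space of the matrix.
It also corrects one point in the original statement: the direction of invariance must be non-zero, but some of its coordinates may vanish.
\end{abstract}

\noindent\textbf{Keywords:} Directional statistics $\cdot$ Exponential tilting $\cdot$ Fisher information singularity

\section{Introduction}\label{sec: intro}

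Observations made of several angles, such as the dihedral angles of a protein, are points on a torus.
Standard models for them include the Sine \citep{singh} and Cosine \citep{mardia2007} distributions, their multivariate versions \citep{mardia2008} and the bivariate wrapped Cauchy distribution \citep{katopewsey}.
All of these are symmetric.
Building on the circular constructions of \cite{umbach, abe}, Ameijeiras-Alonso and Ley \cite{ameijeiras} introduced asymmetry through the sine-skewed densities
\begin{equation}\label{eq: model}
    \thetab \mapsto f_0(\thetab-\mub)\Bigl(1+\sum_{j=1}^d \lambda_j \sin(\theta_j-\mu_j)\Bigr),
    \qquad \sum_{j=1}^d|\lambda_j|\le 1,
\end{equation}
with symmetric base density $f_0$, location $\mub\in[-\pi,\pi)^d$ and skewness $\lambdab\in\R^d$.

For some $f_0$, the Fisher information matrix (FIM) for $(\mub,\lambdab)$ is singular at $\lambdab=\zerob$, and the usual likelihood asymptotics then break down \citep{rotnitzky}.
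The phenomenon is familiar from the skew-normal distribution \citep{azzalini}.
In Euclidean space it was studied in \cite{leypaindaveine, hallinley2012}, and the second of these papers traces it to an exponential family determined by the skewing function.
On the circle it occurs only for von Mises base densities \citep{leyverdebout}, while on the two-dimensional torus it affects the Cosine model \citep{anastasiou}.

Schutte, Loizidou and Laheurte \cite{schutte} found the criterion for general $d$: singularity occurs when $f_0$, multiplied by a suitable factor $\exp(\sum_i\gamma_i\cos\theta_i)$, is constant along some direction $\alphab$.
Their proof is the only one we know of.
It starts from a null vector $(\alphab,\betab)$ of the FIM, derives a partial differential equation, and solves it by the method of characteristics with $\gamma_i=\beta_i/\alpha_i$.
This choice leaves out null vectors with some $\alpha_i=0$, and their statement accordingly asks for $\alpha_i\neq0$ for $i=1,\ldots,d$.
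Read literally, that statement is false, as we show by an example.
The correct requirement is $\alphab\ne\zerob$, which is also how Ley and Loizidou \cite{leyloizidou} later phrased the analogous criterion for arctan-skewing.

In this paper we prove the criterion in its correct form, with no added assumption on $f_0$.
The idea is to choose $\gammab$ first, from $f_0$ alone, so that the tilted density gives mean zero to every $\cos\theta_i$.
The location scores of the tilted density are then orthogonal to the skewness scores, and the criterion follows without dividing by the $\alpha_i$ or distinguishing cases.
Section~\ref{sec: main} states the result, Section~\ref{sec: examples} applies it to the standard models, and Section~\ref{sec: discussion} compares the two arguments.
The proof is in Appendix~\ref{appendix}.

\section{The singularity criterion on the $d$-dimensional torus}\label{sec: main}

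We work in the setting of \cite{schutte}.
Let $\mathcal F$ be the class of functions $f_0$ on $\R^d$ that are $2\pi$-periodic in each variable, even, positive almost everywhere (a.e.), and have integral one over $[-\pi,\pi)^d$.

\begin{assumption}\label{assumption}
The periodic function $f_0$ is differentiable at every point.
\end{assumption}

Thus $f_0$ may have zeros and its gradient may be discontinuous.
The FIM does not depend on $\mub$, so we take $\mub=\zerob$ throughout; for a general location, replace $\thetab$ by $\thetab-\mub$.
At $\lambdab=\zerob$ the score of \eqref{eq: model} and the FIM are
\begin{equation}\label{eq: score}
    S_{f_0}=\Bigl(-\frac{\partial_1 f_0}{f_0},\ldots,-\frac{\partial_d f_0}{f_0},\ \sin\theta_1,\ldots,\sin\theta_d\Bigr)^\intercal,
    \qquad I_{f_0}=\E\bigl[S_{f_0}S_{f_0}^\intercal\bigr].
\end{equation}
Since $\vb^\intercal I_{f_0}\vb=\E[(\vb^\intercal S_{f_0})^2]$ and $f_0>0$ a.e., the null space is
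\begin{equation}\label{eq: kernel}
    \ker I_{f_0}=\bigl\{\vb=(\alphab,\betab)\in\R^d\times\R^d:\ \vb^\intercal S_{f_0}=0 \text{ a.e.}\bigr\}.
\end{equation}
We use the FIM only through \eqref{eq: kernel}.
If it has infinite entries, everything below still holds with \eqref{eq: kernel} taken as the definition of its null space.

As an illustration, consider the product of a von Mises and a cardioid density,
\begin{equation}\label{eq: example}
    f_0(\thetab)\propto e^{\cos\theta_1}(2+\cos\theta_2),
    \qquad
    S_{f_0}=\Bigl(\sin\theta_1,\ \frac{\sin\theta_2}{2+\cos\theta_2},\ \sin\theta_1,\ \sin\theta_2\Bigr)^\intercal .
\end{equation}
The first and third components of the score coincide, and the last three are linearly independent.
So the FIM is singular, with null space spanned by $(1,0,-1,0)^\intercal$.

Following \cite{schutte}, we attach to each $\gammab\in\R^d$ the tilted function
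\begin{equation}\label{eq: tilt}
    h_{\gammab}(\thetab):=f_0(\thetab)\exp\Bigl(\sum_{i=1}^d\gamma_i\cos\theta_i\Bigr),
\end{equation}
which is denoted there by $h_0$.

\begin{theorem}\label{thm: result}
Let $f_0\in\mathcal F$ satisfy Assumption~\ref{assumption}.
Then $I_{f_0}$ is singular if and only if there are $\gammab\in\R^d$ and $\alphab\in\R^d\setminus\{\zerob\}$ such that
\begin{equation}\label{eq: condition}
    h_{\gammab}(\thetab+t\alphab)=h_{\gammab}(\thetab)\qquad\text{for all } t\in\R \text{ and } \thetab\in[-\pi,\pi)^d .
\end{equation}
More precisely, let $\A$ be the set of all $\alphab\in\R^d$ that satisfy \eqref{eq: condition} for some $\gammab$.
Then a single vector $\gammab^*$ serves for every $\alphab\in\A$, and
\begin{equation}\label{eq: nullspace}
    \ker I_{f_0}=\bigl\{(\alpha_1,\ldots,\alpha_d,\ \gamma_1^*\alpha_1,\ldots,\gamma_d^*\alpha_d)^\intercal:\ \alphab\in\A\bigr\}.
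\end{equation}
In particular, $\A$ is a linear space and $I_{f_0}$ has rank $2d-\dim\A$.
\end{theorem}

By \eqref{eq: nullspace}, the condition printed in \cite[Theorem~1]{schutte}, in which every $\alpha_i$ is non-zero, holds exactly when the FIM has a null vector whose first $d$ coordinates are all non-zero.
That condition is therefore sufficient for singularity.
It is not necessary: the density \eqref{eq: example} has a singular FIM, yet $\alpha_2=0$ for every $\alphab\in\A$.

Multiplying the skewness scores by non-zero constants does not change the rank of the FIM.
As noted in \cite{schutte}, the criterion therefore also covers the product mechanism of \cite{anastasiou} and the mechanism of \cite{bekker}.

\section{Application to known distributions}\label{sec: examples}

To show that a model is non-singular, one has to rule out every $\gammab$ in \eqref{eq: condition}.
The next corollary does this by inspection.
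Call $\kb\in\Z^d$ a \emph{frequency} of a continuous periodic function if its Fourier coefficient at $\kb$ is non-zero, and write $\eb_1,\ldots,\eb_d$ for the standard basis of $\R^d$.

\begin{corollary}\label{cor: fourier}
In the setting of Theorem~\ref{thm: result}, suppose that $f_0$ has no zeros.
Let $K$ be the set of frequencies of $\log f_0$ other than $\pm\eb_1,\ldots,\pm\eb_d$.
Then $\A=K^\perp$, so $I_{f_0}$ has rank $d+\dim\operatorname{span}K$.
\end{corollary}

\begin{proof}
Translation by $t\alphab$ multiplies the Fourier coefficient at $\kb$ by $\exp(\mathrm{i}t\,\kb^\intercal\alphab)$.
Hence \eqref{eq: condition} holds if and only if $\alphab$ is orthogonal to every frequency of $\log h_{\gammab}=\log f_0+\sum_i\gamma_i\cos\theta_i$.
The set of these frequencies always contains $K$.
Since $\log f_0$ is even, its terms at $\pm\eb_i$ add up to a real multiple of $\cos\theta_i$, so the set equals $K$ for a suitable $\gammab$.
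\end{proof}

\begin{itemize}
\item \textbf{Independent von Mises distributions.}
Here $f_0\propto\exp(\sum_i\kappa_i\cos\theta_i)$, so $K\subseteq\{\zerob\}$ and the rank is $d$.

\item \textbf{Bivariate and multivariate Cosine distributions.}
These have the form
\[
    f_0(\thetab)\propto\exp\Bigl(\sum_i\kappa_i\cos\theta_i+\sum_{i<j}\delta_{ij}\cos(\theta_i-\theta_j)\Bigr).
\]
Thus $\alphab\in\A$ if and only if $\alpha_i=\alpha_j$ whenever $\delta_{ij}\neq0$.
The rank is $2d-m$, where $m\geq1$ is the number of connected components of the graph on $\{1,\ldots,d\}$ that has these pairs as edges.
The FIM is always singular.

\item \textbf{Bivariate and multivariate Sine distributions.}
For a symmetric matrix $\Lambda$ with zero diagonal,
\[
    f_0(\thetab)\propto\exp\Bigl(\sum_i\kappa_i\cos\theta_i+\sum_{i<j}\Lambda_{ij}\sin\theta_i\sin\theta_j\Bigr).
\]
Each $\Lambda_{ij}\ne0$ contributes the frequencies $\pm\eb_i\pm\eb_j$, which force $\alpha_i=\alpha_j=0$.
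The rank is $2d$ minus the number of zero rows of $\Lambda$.
So the non-singularity reported in \cite{schutte} holds exactly when $\Lambda$ has no zero row.

\item \textbf{Bivariate wrapped Cauchy distribution.}
Here $f_0\propto1/P$ for a positive trigonometric polynomial
\[
    P(\thetab)=c_0-c_1\cos\theta_1-c_2\cos\theta_2-c_3\cos\theta_1\cos\theta_2-c_4\sin\theta_1\sin\theta_2 ,
\]
and it is easiest to use \eqref{eq: kernel} directly.
The vector $(\alphab,\betab)$ is null if and only if $-\alphab^\intercal\nabla P=(\beta_1\sin\theta_1+\beta_2\sin\theta_2)P$.
If $\beta_j\ne0$, the right side has higher degree in $\theta_j$ than the left.
So the equation says that $\betab=\zerob$ and that $\alphab$ is orthogonal to the frequencies of $P$.
Hence the FIM is singular exactly when at most one of $c_1$, $c_2$, $c_3+c_4$, $c_3-c_4$ is non-zero.
\end{itemize}

\section{Discussion}\label{sec: discussion}

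The form of the criterion and the function \eqref{eq: tilt} are due to \cite{schutte}.
Both proofs start from linear dependence of the scores, use the derivative of \eqref{eq: tilt}, and end with the fact that a function with zero directional derivative is constant in that direction.
They differ in how that derivative is shown to vanish.
In \cite{schutte}, each null vector leads to its own transport equation, characteristic curves and integrating factor, and the factor is defined only when no $\alpha_i$ is zero.
Here one tilt is fixed in advance, and the single line \eqref{eq: key} treats all null vectors together.
This is why the missing cases and the rank formula need no further argument.

The ingredients are classical.
Centring a statistic by minimizing its moment generating function is the Esscher--Cram\'er tilt, a standard tool for exponential families \citep{barndorff} that is also used to construct martingale measures \citep{rogers}.
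That the location--skewness block of the FIM is diagonal was recorded in \cite[Proposition~2.2]{anastasiou}; our tilt makes its diagonal vanish as well.
Orthogonalization of scores appears in \cite{hallinley2014} for a different purpose, namely to reparametrize a singular model.

\appendix

\section{Proof of Theorem~\ref{thm: result}}\label{appendix}

Write $\da=\sum_i\alpha_i\partial_i$, and let $\int$ denote integration over $[-\pi,\pi)^d$.
We use the following two calculus facts.
They are standard for continuously differentiable functions, and we check at the end that differentiability suffices.

\begin{lemma}\label{lem: calculus}
Let $u$ be differentiable and $2\pi$-periodic in each variable, with $\da u$ bounded outside a null set.
Then \textup{(a)} $\int\da u=0$, and \textup{(b)} if $\da u=0$ a.e., then $u(\thetab+t\alphab)=u(\thetab)$ for all $\thetab$ and $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm: result}]
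For any $\gammab$ and any $\vb=(\alphab,\betab)$, the logarithmic derivative of \eqref{eq: tilt} gives
\begin{equation}\label{eq: split}
    \vb^\intercal S_{f_0}=r-\frac{\da h_{\gammab}}{h_{\gammab}}\quad\text{a.e.},
    \qquad\text{where}\quad r(\thetab):=\sum_{i=1}^d(\beta_i-\gamma_i\alpha_i)\sin\theta_i .
\end{equation}
If \eqref{eq: condition} holds, then $\da h_{\gammab}=0$, and the choice $\beta_i=\gamma_i\alpha_i$ makes $\vb$ a null vector.
So every $\alphab\in\A$ is the first half of a null vector.

We now choose $\gammab^*$.
Each of the $2^d$ sets $\{\thetab:\varepsilon_i\cos\theta_i\ge\frac12\text{ for all }i\}$, with $\varepsilon_i=\pm1$, has positive probability under $f_0$.
If $p$ is the least of these probabilities, matching the signs $\varepsilon_i$ to those of the $\gamma_i$ gives $\int h_{\gammab}\ge p\exp(\frac12\sum_i|\gamma_i|)$.
The smooth function $\gammab\mapsto\int h_{\gammab}$ therefore attains its minimum at some $\gammab^*$.
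Its gradient vanishes there, so $h:=h_{\gammab^*}$ satisfies
\begin{equation}\label{eq: centred}
    \int h\cos\theta_i=0,\qquad i=1,\ldots,d.
\end{equation}

Let $(\alphab,\betab)$ be any null vector.
By \eqref{eq: split} with $\gammab=\gammab^*$, we have $\da h=rh$ a.e.
Integration by parts, that is, Lemma~\ref{lem: calculus}(a) for $u=rh$, now gives
\begin{equation}\label{eq: key}
    \int r^2h=\int r\,\da h=-\int h\,\da r=0 .
\end{equation}
The last equality follows from \eqref{eq: centred}, because $\da r$ is a linear combination of the $\cos\theta_i$.
As $h>0$ a.e., we get $r=0$, which means that $\beta_i=\gamma_i^*\alpha_i$ for every $i$.
Then $\da h=0$ a.e., and Lemma~\ref{lem: calculus}(b) gives \eqref{eq: condition} with $\gammab=\gammab^*$.

Together with the first paragraph, this proves \eqref{eq: nullspace} and shows that $\gammab^*$ serves for all of $\A$.
In particular, $I_{f_0}$ is singular if and only if $\A\ne\{\zerob\}$.
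\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: calculus}]
The formula $g(b)-g(a)=\int_a^b g'(s)\,\mathrm ds$ holds whenever $g$ is differentiable at every point of $[a,b]$ and $g'$ is Lebesgue integrable \citep[Theorem~7.21]{rudin}.
By Fubini's theorem, for a.e.\ $\thetab$ the point $\thetab+s\alphab$ lies outside a given null set for a.e.\ $s$.
Hence, for a.e.\ $\thetab$ and all $t$,
\[
    u(\thetab+t\alphab)-u(\thetab)=\int_0^t\da u(\thetab+s\alphab)\,\mathrm ds .
\]
For (a), take $t=1$ and integrate over $\thetab$.
By periodicity, the left side gives $0$ and the right side gives $\int\da u$.
For (b), the right side vanishes for a.e.\ $\thetab$, and the left side is continuous in $\thetab$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abe}
Abe, T., Pewsey, A., 2011. Sine-skewed circular distributions. \emph{Statistical Papers} 52, 683--707.

\bibitem{ameijeiras}
Ameijeiras-Alonso, J., Ley, C., 2022. Sine-skewed toroidal distributions and their application in protein bioinformatics. \emph{Biostatistics} 23, 685--704.

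\bibitem{anastasiou}
Anastasiou, A., Ley, C., Loizidou, S., 2025. Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055. To appear in \emph{Bernoulli}.

\bibitem{azzalini}
Azzalini, A., 1985. A class of distributions which includes the normal ones. \emph{Scandinavian Journal of Statistics} 12, 171--178.

\bibitem{barndorff}
Barndorff-Nielsen, O., 1978. \emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem{bekker}
Bekker, A., Nakhaei Rad, N., Arashi, M., Ley, C., 2022. Generalized skew-symmetric circular and toroidal distributions, in: \emph{Directional Statistics for Innovative Applications}. Springer, pp.~161--186.

\bibitem{hallinley2012}
Hallin, M., Ley, C., 2012. Skew-symmetric distributions and Fisher information -- a tale of two densities. \emph{Bernoulli} 18, 747--763.

\bibitem{hallinley2014}
Hallin, M., Ley, C., 2014. Skew-symmetric distributions and Fisher information: The double sin of the skew-normal. \emph{Bernoulli} 20, 1432--1453.

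\bibitem{katopewsey}
Kato, S., Pewsey, A., 2015. A M\"obius transformation-induced distribution on the torus. \emph{Biometrika} 102, 359--370.

\bibitem{leyloizidou}
Ley, C., Loizidou, S., 2026. Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310.

\bibitem{leypaindaveine}
Ley, C., Paindaveine, D., 2010. On the singularity of multivariate skew-symmetric models. \emph{Journal of Multivariate Analysis} 101, 1434--1444.

\bibitem{leyverdebout}
Ley, C., Verdebout, T., 2014. Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statistica Sinica} 24, 1319--1339.

\bibitem{mardia2008}
Mardia, K.V., Hughes, G., Taylor, C.C., Singh, H., 2008. A multivariate von Mises distribution with applications to bioinformatics. \emph{Canadian Journal of Statistics} 36, 99--109.

\bibitem{mardia2007}
Mardia, K.V., Taylor, C.C., Subramaniam, G.K., 2007. Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data. \emph{Biometrics} 63, 505--512.

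\bibitem{rogers}
Rogers, L.C.G., 1994. Equivalent martingale measures and no-arbitrage. \emph{Stochastics and Stochastics Reports} 51, 41--49.

\bibitem{rotnitzky}
Rotnitzky, A., Cox, D.R., Bottai, M., Robins, J., 2000. Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

\bibitem{rudin}
Rudin, W., 1987. \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

\bibitem{schutte}
Schutte, E., Loizidou, S., Laheurte, V., 2026. On the singularity of the Fisher Information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369.

\bibitem{singh}
Singh, H., Hnizdo, V., Demchuk, E., 2002. Probabilistic model for two dependent circular variables. \emph{Biometrika} 89, 719--723.

\bibitem{umbach}
Umbach, D., Jammalamadaka, S.R., 2009. Building asymmetry into circular distributions. \emph{Statistics \& Probability Letters} 79, 659--663.

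\end{thebibliography}

\end{document}
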